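\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,parskip}
\usepackage{tikz}
\usetikzlibrary{shapes.geometric}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\W}{\mathsf{W}}
\newcommand{\tp}{\mathsf{T}}

\tikzset{
  gbox/.style={draw,fill=green!15,inner sep=2pt,font=\footnotesize},
  pnode/.style={draw,circle,fill=red!30,inner sep=1pt,font=\footnotesize},
  wup/.style={regular polygon,regular polygon sides=3,fill=black,inner sep=1.8pt},
  wdown/.style={wup,shape border rotate=180}}
\newcommand{\Mbox}{%
  \draw (-0.5,0) rectangle (2.9,-0.5);
  \node at (1.2,-0.25) {$M$};
  \draw (0,-0.5)--(0,-0.8) (2.4,-0.5)--(2.4,-0.8);
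  \node at (1.2,0.3) {$\cdots$};
  \node at (1.2,-0.7) {$\cdots$};}
\newcommand{\leg}[4]{%
  \node[gbox] (b#2) at (#1,1.5) {$#4$};
  \node[gbox] (a#2) at (#1-0.95,1.1) {$#3$};
  \node[wdown] (m#2) at (#1,0.6) {};
  \draw (b#2)--(m#2) (a#2)--(m#2) (m#2)--(#1,0);}
\newcommand{\plainboxes}[2]{%
  \node[gbox] (u) at (0,0.8) {$#1$};
  \node[gbox] (v) at (2.4,0.8) {$#2$};
  \draw (u)--(0,0) (v)--(2.4,0);}

\title{Differentiating and Integrating ZX Diagrams by Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Yeung and Koch showed that the derivative of any algebraic ZX diagram with
differentiable labels is obtained by attaching a gadget of linear size to it. Their
proof expands the derivative by the product rule and then rewrites the summands
until they can be recombined. We derive the same gadget, in the same generality,
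from a single identity between difference quotients. Neither the product rule nor
any rewriting lemma is needed. The method, which is to substitute one-legged green
boxes into a diagram and follow their labels, also gives a short proof of their
integration theorem with its linear size bound.
\end{abstract}

\section{Introduction}

ZX-calculus, introduced by Coecke and Duncan \cite{CD}, represents linear maps
between qubits by diagrams that can be manipulated locally. When a diagram
describes a variational circuit, its labels depend on parameters, and one wants to
differentiate or average over them. Both operations naturally produce sums of
diagrams, which the rewrite rules do not handle. Wang, Yeung and Koch \cite{WYK}
removed this obstacle in algebraic ZX-calculus \cite{Wang}. Their main result
\cite[Theorem~14]{WYK} writes the derivative of an arbitrary diagram as one diagram,
in which a W state is joined by a small ``leg'' to each occurrence of the parameter.
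They also give a single diagram for the integral over a period, and apply both
results to barren plateaus.

In this paper we give simpler proofs of the differentiation and integration
theorems. The main observation is that a leg computes an affine function: it turns a
green box labelled $h$ into one labelled $a+bh$ (Figure~\ref{fig}). If we choose
these functions to be the secant lines of the labels, then one and the same linear
map produces the diagram at $\theta$ from boxes labelled $0$, and the diagram at
$\theta+h$ from boxes labelled $h$. It remains to differentiate a row of identical
boxes at $0$, and this gives the W state.

\subsection*{Related Work}

Derivatives of ZX diagrams were first studied using sums of diagrams
\cite{Yeung,TYF,ZG}. The closest work to ours is \cite{WYK}, to which the theorems
proved below and the differentiation gadget are due; see also Koch's account
\cite{Koch}. Jeandel, Perdrix and Veshchezerova \cite{JPV} independently expressed
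derivatives as single diagrams. They use an inductive translation into controlled
states, and also give a direct formula when the phases depend linearly on the
parameter with integer coefficients. These approaches start from the product rule
and look for a way to represent the sum that it creates. We are not aware of an
earlier derivation of the gadget that avoids this step. Appendix~\ref{compare}
compares the arguments in more detail.

The ingredients of our proofs are known, and we verify each of them below.
Arithmetic on the labels of states is due to Coecke, Kissinger, Merry and Roy
\cite{CKMR}, and Agnew, Yeh and Yeung \cite{AYY} develop the reading of such
diagrams as polynomials. That the W state is a limit of difference quotients of
product states is the standard example in the theory of border rank; see de Silva
and Lim \cite[Theorem~1.1]{dSL}. For integration we use the full adder of
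\cite{WYK}, arranged as in Gidney's Hamming weight phasing \cite{Gidney} (see also
\cite[Appendix~A]{Kiv}). Our contribution is the derivation of the theorems from
these facts.

\begin{figure}[t]
\[
\frac{\partial}{\partial\theta}\left[\;
\begin{tikzpicture}[baseline=0cm]
  \Mbox \plainboxes{f_1(\theta)}{f_n(\theta)}
\end{tikzpicture}\;\right]
\quad=\quad
\begin{tikzpicture}[baseline=0cm]
  \Mbox
  \leg{0}{L}{f_1(\theta)}{f_1'(\theta)}
  \leg{2.4}{R}{f_n(\theta)}{f_n'(\theta)}
  \node[wup] (w) at (1.2,2.3) {};
  \node[pnode] (p) at (1.2,2.95) {$\pi$};
  \draw (p)--(w) (w)--(bL.north) (w)--(bR.north);
\end{tikzpicture}
\]
\[
\begin{tikzpicture}[baseline=0cm]
  \Mbox \plainboxes{a_1+b_1h}{a_n+b_nh}
\end{tikzpicture}
\quad=\quad
\begin{tikzpicture}[baseline=0cm]
  \Mbox
  \leg{0}{L}{a_1}{b_1}
  \leg{2.4}{R}{a_n}{b_n}
  \node[gbox] (hL) at (0,2.2) {$h$};
  \node[gbox] (hR) at (2.4,2.2) {$h$};
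  \draw (hL)--(bL) (hR)--(bR);
\end{tikzpicture}
\]
\caption{The differentiation theorem (above) and the substitution that proves it
(below). Diagrams are read downwards.}
\label{fig}
\end{figure}

\subsection*{Summary of results}
\begin{enumerate}
\item A proof of the differentiation theorem \cite[Theorem~14]{WYK} directly from
the definition of the derivative, for arbitrary differentiable complex labels.
(Theorem~\ref{diff})
\item The version for ordinary ZX diagrams \cite[Theorem~16]{WYK}, by one more
substitution. (Corollary~\ref{phase})
\item A proof of the integration theorems \cite[Theorems~30 and~31]{WYK} in which
correctness and linear size come from repeating one identity. (Theorem~\ref{int})
\end{enumerate}

\section{Algebraic ZX-calculus}

We recall the part of the calculus that we need. An equation between diagrams means
equality of their matrices, scalars included. As in \cite{WYK}, derivatives and
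integrals are those of the matrix entries.

\subsection{Generators and interpretation}

Diagrams are composed from identities, swaps, the cap $\ket{00}+\ket{11}$, the cup
$\bra{00}+\bra{11}$, the Hadamard gate, the triangle $T$ and its inverse, and the
green boxes $Z^{p,q}_a$ with label $a\in\mathbb C$, where
\[
T=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad
Z^{p,q}_a=\ket{0}^{\otimes q}\bra{0}^{\otimes p}
          +a\ket{1}^{\otimes q}\bra{1}^{\otimes p}.
\]
The transpose $D^\tp$ of a diagram is obtained by bending its wires.

\subsection{Additional notation}

We write $w(x)$ for the number of ones in a bit-string $x$.
\begin{enumerate}
\item The green boxes with one and two legs are
\[
z(a):=Z^{0,1}_a=\ket0+a\ket1,\qquad Z_a:=Z^{1,1}_a=\operatorname{diag}(1,a).
\]
\item A green spider of phase $\alpha$ is a green box labelled $e^{i\alpha}$, and a
red spider is a green one with a Hadamard gate on each leg. Pink spiders are
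rescaled red spiders of phase $0$ or $\pi$. They include $\bra0$, $\ket1$ and the
XOR map $\ket{x,y}\mapsto\ket{x\oplus y}$.
\item Let $\W_2:=\mathrm{CNOT}\,(I\otimes T)\,Z^{1,2}_1$, where
$\mathrm{CNOT}\ket{x,y}=\ket{x\oplus y,y}$. It sends $\ket0$ to $\ket{00}$ and
$\ket1$ to $\ket{10}+\ket{01}$. Chaining $n-1$ copies gives the W spider $\W_n$,
drawn as a black triangle:
\[
\W_n\ket0=\ket{0\cdots0},\qquad
\W_n\ket1=\ket{W_n}:=\sum_{x\in\{0,1\}^n,\ w(x)=1}\ket x .
\]
\end{enumerate}

\subsection{Useful identities}

Multiplying out a row of identical boxes gives
\begin{equation}\label{row}
z(t)^{\otimes n}=\sum_{x\in\{0,1\}^n}t^{w(x)}\ket x .
\end{equation}
The matrices above also give, for all $a,t\in\mathbb C$,
\begin{equation}\label{arith}
Z_a\,z(t)=z(at),\qquad
T^\tp z(t)=z(1+t),\qquad
\W_2^\tp\bigl(z(a)\otimes z(t)\bigr)=z(a+t).
\end{equation}
For the last of these, note that $\W_2^\tp$ sends
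$\ket{00}+a\ket{10}+t\ket{01}+at\ket{11}$ to $\ket0+(a+t)\ket1$.

\section{Differentiating ZX diagrams}

Consider a diagram in which $n\ge1$ labels depend on $\theta$. We bend its inputs
into outputs, which only rearranges the entries of its matrix. Green boxes are the
only labelled generators, and $Z^{p,q}_a=Z^{p+1,q}_1(z(a)\otimes I^{\otimes p})$.
So every such diagram has the form
\begin{equation}\label{form}
D(\theta)=M\bigl(z(f_1(\theta))\otimes\cdots\otimes z(f_n(\theta))\bigr),
\end{equation}
where $f_j:\mathbb R\to\mathbb C$ and the diagram $M$ does not depend on $\theta$.

A \emph{leg} is the one-input, one-output diagram
$L_{a,b}:=\W_2^\tp\,(z(a)\otimes Z_b)$ that appears in Figure~\ref{fig}.
By \eqref{arith},
\begin{equation}\label{leg}
L_{a,b}\,z(t)=z(a+bt).
\end{equation}

\begin{theorem}[{\cite[Theorem~14]{WYK}}]\label{diff}
If $f_1,\dots,f_n$ are differentiable at $\theta$, then so is the diagram
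\eqref{form}, and
\[
\frac{\partial D}{\partial\theta}
=M\Bigl(\bigotimes_{j=1}^n L_{f_j(\theta),\,f_j'(\theta)}\Bigr)\ket{W_n}.
\]
\end{theorem}

\begin{proof}
For $h\ne0$ put $q_j=(f_j(\theta+h)-f_j(\theta))/h$. By \eqref{leg}, the leg
$L_{f_j(\theta),q_j}$ sends $z(0)$ to $z(f_j(\theta))$ and $z(h)$ to
$z(f_j(\theta+h))$. Hence
\begin{equation}\label{key}
\frac{D(\theta+h)-D(\theta)}{h}
=M\Bigl(\bigotimes_{j=1}^n L_{f_j(\theta),\,q_j}\Bigr)\,
\frac{z(h)^{\otimes n}-z(0)^{\otimes n}}{h}.
\end{equation}
Let $h\to0$. The entries of the tensor product are polynomials in the $q_j$, and
$q_j\to f_j'(\theta)$. By \eqref{row}, the last fraction equals
$\sum_{x\ne0}h^{w(x)-1}\ket x$, which tends to $\ket{W_n}$.
\end{proof}

The right-hand side is a single diagram. It leaves $M$ untouched and adds $O(n)$
generators. The labels are allowed to vanish, since we never divide by them.

When the labels are phases, the legs can be drawn with triangles.

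\begin{corollary}[{\cite[Theorem~16]{WYK}}]\label{phase}
If $f_j=e^{ig_j}$, where each $g_j:\mathbb R\to\mathbb R$ is differentiable at
$\theta$, then
\[
\frac{\partial D}{\partial\theta}
=M\Bigl(\bigotimes_{j=1}^n Z_{e^{ig_j(\theta)}}\,T^\tp Z_{g_j'(\theta)}\Bigr)\,
\W_n\,Z_i\ket1 .
\]
\end{corollary}

\begin{proof}
Both $L_{a,ac}$ and $Z_aT^\tp Z_c$ send $z(t)$ to $z(a+act)$. The states $z(t)$ span
$\mathbb C^2$, so these maps are equal. Use this in Theorem~\ref{diff} with
$a=e^{ig_j(\theta)}$ and $c=ig_j'(\theta)$. Finally, $Z_c=Z_{g_j'(\theta)}Z_i$ and
$Z_i^{\otimes n}\ket{W_n}=i\ket{W_n}=\W_nZ_i\ket1$.
\end{proof}

Taking $g_j(\theta)=\pm\theta$ gives the derivative of the expectation value of a
parameterised circuit, as used in the applications of \cite{WYK}.

\section{Integrating ZX diagrams}

We again produce the given boxes from a standard row on which the operation is easy
to perform. This time the row is
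\begin{equation}\label{binary}
B_r(t):=z(t)\otimes z(t^2)\otimes z(t^4)\otimes\cdots\otimes z(t^{2^{r-1}})
=\sum_{y\in\{0,1\}^r}t^{[y]}\ket y ,
\end{equation}
where $[y]=\sum_{j=1}^r2^{j-1}y_j$. Its advantage is that distinct basis states
carry distinct powers of $t$. To reach it we need one small diagram, the transpose
of the full adder of \cite{WYK}.

\begin{definition}
Let $F$ be the diagram with two inputs $s,u$ and three outputs in which a green
spider copies $u$, and pink spiders XOR it onto all four wires of $\W_3$. Writing
$X$ for the NOT gate,
\[
F\ket{s,u}=(X^u)^{\otimes3}\,\W_3\ket{s\oplus u}.
\]
\end{definition}

The images of $\ket{00}$, $\ket{10}$, $\ket{01}$, $\ket{11}$ are $\ket{000}$,
$\ket{W_3}$, $X^{\otimes3}\ket{W_3}$, $\ket{111}$. These are the sums of the
three-bit strings of weight $0$, $1$, $2$, $3$. So \eqref{row} gives
\begin{equation}\label{three}
z(t)^{\otimes3}=F\bigl(z(t)\otimes z(t^2)\bigr).
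\end{equation}

\begin{lemma}\label{count}
Let $r\ge1$ and $0\le n<2^r$. There is a diagram $C_{n,r}$, consisting of fewer than
$2^r$ copies each of $F$ and $\bra0$, such that
$z(t)^{\otimes n}=C_{n,r}\,B_r(t)$ for all $t\in\mathbb C$.
\end{lemma}

\begin{proof}
Adjoin copies of the scalar $\bra0 z(t)=1$ until there are $2^r-1$ boxes labelled
$t$. Apply \eqref{three} as long as three boxes labelled $t$ remain. This leaves one
box labelled $t$ and $2^{r-1}-1$ boxes labelled $t^2$. Treat the latter in the same
way, and continue until the boxes form $B_r(t)$. The rest of the diagram is
$C_{n,r}$. Each application of \eqref{three} lowers the number of boxes by one, so
there are $2^r-1-r$ applications.
\end{proof}

\begin{theorem}[{\cite[Theorems~30 and~31]{WYK}}]\label{int}
Let $M$ be independent of $\theta$, let $k\in\mathbb Z\setminus\{0\}$, and let
$0\le m\le n$ with $n\ge1$. Put $r=\lfloor\log_2n\rfloor+1$. Then
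\[
\frac1{2\pi}\int_{-\pi}^{\pi}
M\bigl(z(e^{ik\theta})^{\otimes n}\otimes z(e^{-ik\theta})^{\otimes m}\bigr)\,d\theta
=M\,(C_{n,r}\otimes C_{m,r})\sum_{y\in\{0,1\}^r}\ket y\ket y .
\]
The last sum is a row of $r$ caps, so the right-hand side is a single diagram. It
adds $O(n)$ nodes to $M$.
\end{theorem}

\begin{proof}
By Lemma~\ref{count} and \eqref{binary}, the integrand is
\[
M\,(C_{n,r}\otimes C_{m,r})
\sum_{x,y\in\{0,1\}^r}e^{ik\theta([x]-[y])}\ket x\ket y .
\]
The mean of the exponential is $1$ if $x=y$ and $0$ otherwise. The size bound follows
from $2^r\le2n$.
\end{proof}

\begin{remark}
Comparing coefficients of $t$ in Lemma~\ref{count} gives
$C_{n,r}\ket y=\sum_{w(x)=[y]}\ket x$. Thus $C_{n,r}$ is the transpose of the binary
Hamming weight map, which is called $W_n$ in \cite{WYK}. Likewise $C_{m,r}$ equals
$C_{n,r}$ with $\bra0$ on $n-m$ outputs. So Theorem~\ref{int} is the equation of
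\cite[Theorem~31]{WYK}, and $m=n$ is the circuit case \cite[Theorem~30]{WYK}. Only
the arrangement of the adders inside the Hamming weight map is different.
\end{remark}

\section{Conclusion and further work}

Both analytic operations on ZX diagrams reduce to following the labels of one-legged
boxes. Differentiation rests on \eqref{leg} and integration on \eqref{three}. Two
directions seem natural.
\begin{enumerate}
\item \textbf{Qudits:} The proof of Theorem~\ref{diff} needs only a curve of states
and a continuous family of diagrams that act affinely on its parameter. This suggests
what to look for in higher dimensions.
\item \textbf{Indefinite integration:} This problem is raised in \cite{WYK}. For the
integrands of Theorem~\ref{int}, Lemma~\ref{count} reduces it to finding a convenient
diagram for one state on $O(\log n)$ wires.
\end{enumerate}

\appendix

\section{Comparison with earlier proofs}\label{compare}

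\paragraph{Differentiation.}
The proof of \cite[Theorem~14]{WYK} is the shortest earlier one that we know. It has
four steps:
\begin{enumerate}
\item The product rule and the derivative of one box (their Lemma~13) give a sum of
$n$ diagrams.
\item Two rewriting lemmas (their Lemmas~52 and~53) insert W nodes into the
differentiated and undifferentiated factors.
\item The $\pi$ commutation rule (their Lemma~8) brings all the summands into a
common shape.
\item The summands are collected into a W state.
\end{enumerate}
Identity \eqref{key} replaces this sequence. We never differentiate a single box or
distinguish two kinds of factor, and the $n$ summands are never formed. The only
expansion is \eqref{row}, in which the functions $f_j$ do not occur. The product
rule is a consequence, namely the case $M=\bra{1\cdots1}$ of Theorem~\ref{diff}. The
passage to phases in \cite{WYK} uses a further rewriting lemma (their Lemma~57),
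which we replace by evaluating both legs on $z(t)$.

The general construction in \cite{JPV} requires controlled states, their addition,
and an induction over the structure of the diagram, none of which is needed here. It
has the separate merit of staying inside the original ZX-calculus.

\paragraph{Integration.}
The argument in \cite{WYK} expands the integral into a sum over pairs of strings of
equal weight (their Lemma~21). It then verifies a ripple-carry adder (Lemma~25),
verifies a divide-and-conquer counter by induction (Lemma~28), and factors the sum
through that counter (Corollary~29). The size bound comes from the Master theorem
(Proposition~27). Here there is no multi-bit adder and no recurrence to solve.
Repeating \eqref{three} constructs the diagram, proves it correct and counts its
nodes at the same time.

Our proofs establish equalities of linear maps, which is what the theorems assert.
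They are not derivations from the rewrite rules. The proofs in \cite{WYK} also pass
through the matrix interpretation when they form sums of diagrams.

\end{document}
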